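# Overfitting as Exploration in Doubly High-Dimensional Contextual Bandits: Greedy Least Squares Succeeds Where Its Low-Rank Version Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chen, Wainwright and Zhao model joint assortment-pricing as a contextual bandit with mean reward $a^\top\Theta^*x$, where $\Theta^*\in\mathbb R^{d_a\times d_x}$ has rank $r$ and each action is applied to several targets. Their algorithm combines a nuclear-norm penalty with random perturbations of the action, and has time-averaged regret $\tilde O(T^{-1/6})$. We ask whether the perturbations are needed, and show that the answer depends on the penalty. If the penalty is kept, the unperturbed algorithm has non-vanishing regret for every nonzero $\Theta^*$. If the penalty is also dropped, the regret is $\tilde O(T^{-1/2})$, the minimax rate in $T$, provided that $d_x\ge C(r+1)d_a$. This condition does not involve the horizon, and the bound is polynomial in the dimensions. The resulting policy is ordinary least squares followed by the greedy action. It succeeds even though covariate diversity fails and the model has a continuum of false estimates that confirm themselves. The noise fitted by least squares supplies the exploration, and the low-rank penalty removes it.

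## 1. Introduction

Retailers are often unwilling to display products or post prices that they believe to be inferior. They would rather refit a model after each period and act on the fit. This greedy policy is known to be risky, because the data it generates may never reveal that the fit is wrong.

Cai et al. (2023) study a bandit in which both actions and covariates are high-dimensional. Their Hi-CCAB algorithm uses a low-rank penalty to control estimation error and forced exploration to keep the data informative. These devices appear to solve separate problems. This leads to our question: can a firm in this model dispense with exploration, and does the penalty help or hurt it in doing so?

### 1.1. Background and Our Approach

Existing theory suggests that the greedy policy should fail. When $r<d_a$, optimal actions lie in a proper subspace, so even the optimal policy generates a singular design. Moreover, for any orthogonal projector $P$, a firm acting on the estimate $P\Theta^*$ sees exactly the mean rewards that it predicts.

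We show that these false estimates are unstable under least squares when there are enough covariates. The rows of the estimate that correspond to neglected action directions move like martingales in $\mathbb R^{d_x}$. Sufficiently isotropic martingales in high dimension avoid the origin, so those rows grow until the neglected directions are played. A nuclear-norm penalty can confine the motion to one dimension, where the same noise drives the rows to zero.

### 1.2. Main Contributions

1. **The minimax rate in $T$ without exploration.** Unpenalized greedy least squares has cumulative regret $\sqrt T\,\mathrm{poly}(d_x,\log T)$ whenever $d_x\ge C(r+1)d_a$ (Theorem 1). It has no tuning parameter, and the bound involves no smallest singular value or gap.

2. **Failure under the low-rank penalty.** With the penalty schedule of Hi-CCAB, at any positive level, the greedy policy has linear cumulative regret on every nonzero instance with $d_a\ge2$ (Theorem 2). The two theorems use the same initial data.

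3. **An analysis of greedy learning with a degenerate design.** We show that least squares never comes extremely close to a false equilibrium, and that it amplifies small deviations exponentially fast. Neither step assumes that the played features have non-degenerate covariance.

### 1.3. Related Literature

**Incomplete learning.** Lai and Robbins (1982) and den Boer and Zwart (2014) show that greedy least squares can converge to a wrong decision. For finite reward classes, Slivkins et al. (2025) prove that the greedy policy fails exactly when there is a *decoy*, meaning a false model that agrees with the truth on its own suboptimal policy. Our model has decoys, so Theorem 1 shows that this characterization does not carry over to it.

**Exploration-free contextual bandits.** Greedy policies succeed under covariate diversity (Bastani et al. 2021), smoothed contexts (Kannan et al. 2018, Sivakumar et al. 2020) and local anti-concentration (Kim and Oh 2024). These analyses treat finitely many arms and rely on non-degenerate covariance of the played features.

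The closest work is that of Qiang and Bayati (2016), to whom we owe the idea that fitting irrelevant covariates creates experimentation. They study a scalar price with additive covariates, known demand at an incumbent price, and a separation condition under which the design grows linearly. Our problem has no such anchor, and a fixed estimate can leave any number of action directions unexplored.

**Weak forms of exploration.** Optimistic algorithms already attain $\tilde O(\sqrt T)$ cumulative regret in linear models (Abbasi-Yadkori et al. 2011), so the novelty of Theorem 1 lies in the policy that attains it. Ben Yahmed et al. (2026) obtain guarantees for LinUCB on curved action sets at every positive confidence radius. The greedy policy has radius zero. Li et al. (2026) use randomness in model fitting as exploration.

The columns of our estimate resemble the perturbed models of ensemble sampling (Lu and Van Roy 2017). For general action sets, known guarantees use ensembles of size about $d\log T$ (Janz et al. 2026) or $d\log d+d\log\log T$ (Hwang and Oh 2026). We inject no perturbations, and our dimension condition is free of $T$. The passage from estimation error to regret on a ball follows Rusmevichientong and Tsitsiklis (2010).

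### 1.4. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for Frobenius and nuclear norms. The operator $A\otimes A'$ maps $X$ to $AXA'^\top$. For a vector $u$, the map $u\otimes I$ sends $x$ to $ux^\top$. For a positive operator $\Lambda$ on $\mathbb R^{d_a\times d_x}$ and a $d_a\times d_a$ matrix $K\succeq0$, we set
$$\|X\|_\Lambda^2=\langle X,\Lambda X\rangle,\qquad |X|_K=\|K^{1/2}X\|_F .$$
Except in Section EC.7, the letters $c,C$ denote universal positive constants that may change from line to line.

### 1.5. Outline

Sections 2 and 3 describe the model and the policy. Section 4 states the results and sketches the argument, and Section 5 concludes. The supplementary material contains complete proofs.

## 2. Problem Motivation and Formulation

### 2.1. Model and Regret

We use the distributions and the action set from Theorem 1 of Cai et al. (2023). In round $t$ the firm observes contexts $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$ for $L\ge2$ targets. It chooses one action $a_t$ in the unit ball of $\mathbb R^{d_a}$ and observes
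$$y_{t,\ell}=a_t^\top\Theta^*x_{t,\ell}+\varepsilon_{t,\ell},\qquad \varepsilon_{t,\ell}\sim N(0,\sigma^2),\quad \sigma>0 .$$
All contexts and errors are independent, and $\mathcal F_t$ denotes the history through round $t$. With $b_t=L^{-1/2}\sum_\ell x_{t,\ell}$, the time-averaged regret is
$$\mathcal R(T)=\frac{\sqrt L}{T}\sum_{t=1}^T\mathbb E\big[\|\Theta^*b_t\|-a_t^\top\Theta^*b_t\big].$$

Before round 1 the firm holds $t_{\rm init}$ rounds of initial data. Their actions and contexts are fixed, and their rewards follow the same model. We assume that their design operator $\Lambda_0=\sum aa^\top\otimes xx^\top$ is invertible, and define
$$\Lambda_t=\Lambda_0+\sum_{s=1}^t\sum_{\ell=1}^La_sa_s^\top\otimes x_{s,\ell}x_{s,\ell}^\top,\qquad \Sigma_t=\Lambda_t^{-1},\qquad N_t=\lambda_{\min}(\Lambda_t).$$

### 2.2. Why the Covariate Dimension Matters

The following heuristic motivates the analysis but is not used in it. Suppose that the design were $V\otimes I$, and let $v$ be an eigenvector of $V$ with a small eigenvalue $N$. If the firm acts greedily on an estimate $M$, the row $m=M^\top v$ receives the noise
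$$\frac{m^\top b_t}{N\|Mb_t\|}\sum_\ell\varepsilon_{t,\ell}x_{t,\ell}.$$
This noise is proportional to $m$. Small multiplicative noise drives a scalar to zero, whereas in high dimension it increases $\log\|m\|$ at a rate of order $N^{-2}$. A direction can therefore be neglected for only about $N^2$ rounds, which suggests $N_t\gtrsim\sqrt t$.

The actual design is not of this product form. It sends additional noise into $m$, which may be low-dimensional and much larger than $m$ itself. Handling this noise is the main difficulty.

## 3. Algorithm

Algorithm 1 is Hi-CCAB with the exploration step deleted.

> **Algorithm 1 (Greedy policy with penalty level $\lambda_0\ge0$).** For $t=0,1,2,\dots$:
>
> **Step 1: Estimation.** With $n=t+t_{\rm init}$, and summing over all data so far, compute
> $$M_t=\arg\min_M\Big\{\frac1{2nL}\sum(a^\top Mx-y)^2+\frac{\lambda_0}{\sqrt n}\|M\|_{\rm nuc}\Big\}.$$
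> **Step 2: Action.** Play $a_{t+1}=M_tb_{t+1}/\|M_tb_{t+1}\|$, or any unit vector if $M_tb_{t+1}=0$.

**Remark 1 (Initialization).** Without historical data, the firm can cycle through the coordinate actions until $\Lambda_0\succeq I$. This takes $O(d_ad_x)$ rounds in expectation when $d_x\ge d_a$. The stopping rule depends only on the contexts, so our results apply conditionally on them.

## 4. Regret Analysis

### 4.1. Regret With and Without the Penalty

Let $B=\|\Theta^*\|/\sigma$ and
$$\kappa=d_x+L+\|\Lambda_0\|+\|\Lambda_0^{-1}\|+\log\big(T(1+B)\big).$$

**Theorem 1.** *There are universal constants $C_0,C_1$ with the following property. If $\Theta^*$ has rank $r$ and $d_x\ge C_0(r+1)d_a$, then Algorithm 1 with $\lambda_0=0$ satisfies*
$$\mathcal R(T)\le\frac{\sigma\,\kappa^{C_1}}{\sqrt T}\qquad\text{for all }T\ge1 .$$

**Theorem 2.** *Let $d_a\ge2$, $d_x\ge1$ and $\Theta^*\neq0$. For every fixed $\lambda_0>0$, Algorithm 1 satisfies $\liminf_{T\to\infty}\mathcal R(T)>0$.*

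**Remark 2 (Dependence on $T$).** No policy improves on $T^{-1/2}$ uniformly over $\Theta^*$. The instances $\pm\sigma(LT)^{-1/2}e_1e_1^\top$ have opposite optimal actions and are at Kullback–Leibler divergence at most $2$. The usual two-point argument gives $\mathcal R(T)\ge c\sigma/\sqrt T$ on one of them.

**Remark 3 (The two roles of low rank).** Low rank of the truth weakens the dimension condition in Theorem 1, although the policy does not know $r$. Low rank imposed on the estimate causes the failure in Theorem 2.

**Remark 4 (Too few covariates).** Appending independent Gaussian coordinates to every context leaves $r$ and the optimal reward unchanged. The dimension condition can therefore always be met with $C_0(d_a+1)d_a$ meaningless covariates, whatever the horizon.

**Remark 5 (Constants).** The exponent $C_1$ given by our proof is large, and we do not claim optimal dependence on the dimensions. Theorem 2 is qualitative, and the probability of the trap in its proof may be very small.

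### 4.2. Proof Sketch

From now on we rescale so that $\sigma=1$. Until Section 4.2.2 the assumptions of Theorem 1 are in force, and $\Delta_t=M_t-\Theta^*$.

#### 4.2.1. Bounding the Estimation Error

**Proposition 1.** *With probability at least $1-e^{-\kappa}$, for all $1\le t\le T$,*
$$N_t+B^2N_t^2\ge\kappa^{-C}t\qquad\text{and}\qquad\|\Delta_t\|_F\le\kappa^C\big(t^{-1/2}+B^{1/2}t^{-1/4}\big).$$

For comparison, Cai et al. (2023) obtain the error rate $t^{-1/6}$ with forced exploration.

The proof has two steps. A subspace with projector $Q$ is ignored forever if $QM_t=0$ and the design does not couple that subspace to its complement. The first step keeps the process away from such states. Let $V_t=\sum_{s=1}^ta_sa_s^\top$ and $\mathbf Q=Q\otimes I$. Let $\mathcal G_t$ be the event that the following hold at all times $s\le t$:

- **(G1)** $\sum_\ell\|x_{s,\ell}\|^2\le\kappa^3$ (for $s\ge1$).
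- **(G2)** $\|\Delta_s\|_{\Lambda_s}\le\kappa^C$.
- **(G3)** $V_s\otimes I\preceq\kappa^C\Lambda_s$.
- **(G4)** $\|QM_s\|_F^2+\|\mathbf Q\Sigma_s(I-\mathbf Q)\|_F^2\ge e^{-\kappa^C}$ for every orthogonal projector $Q\ne0$.

**Lemma 1.** *For suitable universal constants in (G2)–(G4), we have $\mathbb P(\mathcal G_T)\ge1-e^{-2\kappa}$.*

The margin in (G4) is tiny. The second step amplifies it exponentially fast, so that only its logarithm matters.

**Lemma 2.** *There are universal constants $C_2,C_3$ such that the following holds with $\eta=\kappa^{-C_2}$. If $\tau+m\le T$, then on the event $\{m\ge\kappa^{C_3}(N_\tau+B^2N_\tau^2)\}$,*
$$\mathbb P\big(\mathcal G_{\tau+m}\ \text{and}\ \Lambda_{\tau+m}\preceq(1+\eta)\Lambda_\tau\ \big|\ \mathcal F_\tau\big)\le\tfrac12 .$$

Since $\log\det\Lambda_t$ grows only logarithmically, the design can grow by a factor $1+\eta$ in only a few blocks. Lemma 2 then forces $N_t$ to be large.

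Both lemmas rest on a discrete version of the classical superharmonicity of negative powers of the distance. It must allow for dependence between the action and the noise direction.

**Lemma 3.** *Fix $M\neq0$. Let $x_1,\dots,x_L\sim N(0,I_{d_x})$ and $\varepsilon_1,\dots,\varepsilon_L\sim N(0,1)$ be independent, and put $a=Mx_1/\|Mx_1\|$ and $\xi=\sum_\ell\varepsilon_\ell x_\ell$. There is a universal $\beta\ge1$ such that the following hold for every $y\ne0$.*

*(a) If $k\ge1$ is an integer and $d_x\ge\beta(k+d_a)$, then $\mathbb E\|y+(v^\top a)\xi\|^{-2k}\le\|y\|^{-2k}$ for every $v\in\mathbb R^{d_a}$.*

*(b) Let $K\succeq0$, and let $J$ be a linear map from $\mathbb R^{d_a\times d_x}$ to a Euclidean space such that*
$$\|JX\|\le|X|_K\quad\text{and}\quad\|J(u\otimes I)\|_F^2\ge\beta|u|_K^2\qquad\text{for all }X,u.\tag{1}$$
*Then $\mathbb E\|y+J(a\xi^\top)\|^{-1/2}\le\|y\|^{-1/2}$.*

#### 4.2.2. Bounding the Expected Regret

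Regret on the ball is quadratic in the estimation error, so Proposition 1 yields Theorem 1.

For Theorem 2, we show that the penalty holds the estimate at rank one near a false equilibrium $uu^\top\Theta^*$. The deviation of the action from its past average is then multiplied in each round by a scalar random factor. The product of these factors tends to zero.

## 5. Conclusions and Future Directions

In the doubly high-dimensional bandit, regularization and exploration cannot be chosen separately. With enough covariates, least squares explores at the minimax rate in $T$ by itself, and adding the low-rank penalty makes it fail.

Three questions remain open. We do not know the smallest $d_x$ for which Theorem 1 holds, or whether it must grow with $d_a$. Our proof uses $L\ge2$ and does not cover a single target. Finally, the true dimension dependence of the greedy regret is undetermined.

---

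# Supplementary Material: Technical Details for Proofs

## EC.1. Preliminaries

In each round, mix the $L$ observations by an orthogonal matrix whose first row is $L^{-1/2}(1,\dots,1)$. This preserves their law and the least-squares loss, so we may assume that $b_t=x_{t,1}$. Then $x_{t,2},\dots,x_{t,L}$ are independent of $(\mathcal F_{t-1},b_t,a_t)$.

Put $\xi_t=\sum_\ell\varepsilon_{t,\ell}x_{t,\ell}$ and $S_t=S_0+\sum_{s=1}^ta_s\xi_s^\top$, where $S_0\sim N(0,\Lambda_0)$ comes from the initial data. When $\lambda_0=0$ we have $\Delta_t=\Sigma_tS_t$. In that case $M_t\ne0$ almost surely, because it is conditionally Gaussian with nonzero covariance.

We use two published inequalities.

- **Small balls** (Carbery and Wright 2001, Theorem 8). If $f\neq0$ is a polynomial of degree $n$ in independent standard Gaussians, then
$$\mathbb P(|f|\le\epsilon\,\mathbb E|f|)\le Cn\,\epsilon^{1/n}.\tag{2}$$
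- **Self-normalized sums** (Abbasi-Yadkori et al. 2011, Theorem 1). With probability at least $1-e^{-u}$, for all $t$,
$$\|S_t-S_0\|_{\Sigma_t}^2\le\log(\det\Lambda_t/\det\Lambda_0)+2u.\tag{3}$$

In Sections EC.2–EC.5, $\kappa\ge C_0$ is large, $T(1+B)\le e^\kappa$, and $N_t\ge1/\kappa$. Under (G1) and (G2),
$$\|\Lambda_t\|+\|M_t\|_F\le e^{\kappa^C},\qquad\log(\det\Lambda_t/\det\Lambda_0)\le\kappa^C.\tag{4}$$

## EC.2. Proof of Proposition 1

By (4), we can choose an integer $n$ with $32\kappa\le n\le\kappa^C$ such that, on $\mathcal G_T$,
$$\log(\det\Lambda_T/\det\Lambda_0)\le\tfrac n4\log(1+\eta).$$
The first claim is trivial for $t<n$, since $N_t\ge1/\kappa$. Fix $n\le t\le T$ and put $m=\lfloor t/n\rfloor$. For $1\le j\le n$ and $\tau=(j-1)m$, let $I_j$ be the indicator that
$$m\ge\kappa^{C_3}(N_\tau+B^2N_\tau^2),\qquad \mathcal G_{\tau+m}\text{ holds},\qquad\Lambda_{\tau+m}\preceq(1+\eta)\Lambda_\tau .$$
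Lemma 2 and the Azuma–Hoeffding inequality give $\mathbb P(\sum_jI_j\ge3n/4)\le e^{-n/8}$.

Suppose that $\mathcal G_T$ holds and $m\ge\kappa^{C_3}(N_t+B^2N_t^2)$. Since $N_\tau\le N_t$, every block with $I_j=0$ increases $\log\det\Lambda$ by at least $\log(1+\eta)$. Hence $\sum_jI_j\ge3n/4$.

A union bound over $t$, together with Lemma 1, proves the first claim. The second follows because (G2) gives $\|\Delta_t\|_F\le\kappa^CN_t^{-1/2}$. ∎

## EC.3. Proof of Theorem 1

Write $b=b_{t+1}$ and $a^*=\Theta^*b/\|\Theta^*b\|$. Since $\|a_{t+1}-a^*\|\le\min\{2,\,2\|\Delta_tb\|/\|\Theta^*b\|\}$,
$$\|\Theta^*b\|-a_{t+1}^\top\Theta^*b=\tfrac12\|\Theta^*b\|\,\|a_{t+1}-a^*\|^2\le2\min\Big\{\|\Delta_tb\|,\frac{\|\Delta_tb\|^2}{\|\Theta^*b\|}\Big\}.$$
The first round costs at most $\kappa^C$ in expectation, because $\Delta_0\sim N(0,\Sigma_0)$.

For $t\ge1$, let $\epsilon_t$ be the error bound in Proposition 1. The left side is at most $2B\|b\|$, and $b$ is independent of $\Delta_t$. So the events $\|\Delta_t\|_F>\epsilon_t$ and $\|b\|>\kappa$ contribute at most $\kappa^CTBe^{-\kappa}\le\kappa^C$ over all rounds.

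Off these events, use $\|\Theta^*b\|\ge B|g|$, where $g\sim N(0,1)$ is the coordinate of $b$ along a top right singular vector. If $B\le t^{-1/2}$, the loss is at most $2\kappa\epsilon_t\le\kappa^Ct^{-1/2}$. Otherwise $\epsilon_t^2/B\le\kappa^Ct^{-1/2}$, and
$$\mathbb E\min\Big\{\kappa\epsilon_t,\frac{\kappa^2\epsilon_t^2}{B|g|}\Big\}\le\frac{C\kappa^2\epsilon_t^2}{B}\log\Big(2+\frac B{\kappa\epsilon_t}\Big)\le\kappa^Ct^{-1/2}.$$
Summing over $t$ completes the proof. ∎

## EC.4. Proof of Lemma 1

We show that each condition fails with probability at most $e^{-3\kappa}$ while the earlier ones hold.

**Conditions (G1) and (G2).** The first is a chi-square tail bound. The second follows from (3) and $\|S_0\|^2_{\Sigma_0}\sim\chi^2_{d_ad_x}$.

**Condition (G3).** Fix $X$ with $\|X\|_F=1$. For $g\sim N(0,1)$ and $0\le q\le1$ we have $\mathbb Ee^{-qg^2}\le e^{-q/2}$. Therefore
$$\exp\sum_{s\le t}\Big(\tfrac12\|X^\top a_s\|^2-(a_s^\top Xx_{s,2})^2\Big)$$
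is a supermartingale. Apply the maximal inequality on an $e^{-\kappa^C}$-net of such $X$, and extend to all $X$ by (4). This gives $\Lambda_t\succeq\frac12V_t\otimes I-\kappa^CI$ for all $t\le T$. Since also $\Lambda_t\succeq I/\kappa$, (G3) follows.

**Condition (G4).** Suppose that (G1) and (G2) hold, but the left side of (G4) is below $\delta^2\le1$ for some $t$ and $Q$. In this argument the constants $C$ do not depend on $\delta$.

The commutator $[\mathbf Q,\Lambda_t]=-\Lambda_t[\mathbf Q,\Sigma_t]\Lambda_t$ has norm at most $e^{\kappa^C}\delta$. Put $\Theta'=(I-Q)\Theta^*$. Then
$$M_t-\Theta'=(I-Q)\Delta_t+QM_t,\qquad \mathbf Q\Lambda_t(M_t-\Theta')=\Lambda_t(QM_t)+[\mathbf Q,\Lambda_t](M_t-\Theta').$$
We also have $\|(I-Q)\Delta_t\|^2_{\Lambda_t}\le\|\Delta_t\|^2_{\Lambda_t}+2\|[\mathbf Q,\Lambda_t]\|\,\|\Delta_t\|_F^2$. So for a unit vector $v$ in the range of $Q$,
$$\big\|\big(\Lambda_t(M_t-\Theta')\big)^\top v\big\|\le e^{\kappa^C}\delta,\qquad\|M_t-\Theta'\|^2_{\Lambda_t}\le\kappa^C+e^{\kappa^C}\delta.\tag{5}$$

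Let the columns of $U\in\mathbb R^{d_a\times r}$ be an orthonormal basis for the range of $\Theta^*$. Then $\Theta'=U'U^\top\Theta^*$, where $U'=(I-Q)U$ has columns in the unit ball. The pairs $(v,U')$ have a deterministic $\delta$-net of size $(3/\delta)^k$, where $k=(r+1)d_a$. After increasing $C$, (5) holds at some point of this net.

Fix a net point and a time $t$, and take $\delta\le e^{-\kappa^C}$. Let $\mathbb P'$ be the law of the same algorithm when the true matrix is $\Theta'$. The log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ on $\mathcal F_t$ is
$$\tfrac12\|M_t-\Theta'\|^2_{\Lambda_t}-\tfrac12\|M_t-\Theta^*\|^2_{\Lambda_t},$$
which is at most $\kappa^C$ on the event (5).

Under $\mathbb P'$, the process $Z_s=(\Lambda_s(M_s-\Theta'))^\top v$ has increments $(v^\top a_s)\xi_s'$, where $\xi'_s$ is formed from the errors under $\Theta'$. Its initial value is centered Gaussian with covariance at least $I/\kappa$. If $C_0\ge2\beta$, Lemma 3(a) gives
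$$\mathbb E'\|Z_t\|^{-2k}\le\mathbb E'\|Z_0\|^{-2k}\le\kappa^k .$$
By Markov's inequality and a union bound, the total probability is at most
$$(T+1)(3/\delta)^k\,e^{\kappa^C}\big(e^{\kappa^C}\delta\big)^{2k}\kappa^k\le e^{\kappa^{C'}}\delta^k,$$
where we used $k\le\kappa$. Taking $\delta=\exp(-\kappa^{C'+1})$ finishes the proof. ∎

## EC.5. Proof of Lemma 2

Fix a history up to time $\tau$. We may assume that it lies in $\mathcal G_\tau$, and all probabilities below are conditional on it. Write $\Sigma=\Sigma_\tau$ and $N=N_\tau$, and let $\mathcal E$ be the event in the lemma. We exhibit three exceptional events, each of probability at most $1/8$, outside which $\mathcal E$ is impossible.

### Step 1: Coordinates in which the noise is high-dimensional

Let $v$ be a unit eigenvector for the smallest eigenvalue of $V_\tau$. By (G1) and (G3),
$$(v\otimes I)^\top\Lambda_\tau(v\otimes I)\preceq(\kappa+\kappa^3v^\top V_\tau v)I\preceq\kappa^CN\,I .$$
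For any injective $D$ we have $\Sigma\succeq D(D^\top\Lambda_\tau D)^{-1}D^\top$. Taking $D=v\otimes I$ gives
$$\Sigma\succeq d_a\mu\;vv^\top\otimes I,\qquad\text{where }\mu=\kappa^{-C}/N.\tag{6}$$

**Claim.** *There are $K\succeq0$ with $\operatorname{tr}K=1$ and a linear map $A$ with $\|AX\|\le|X|_K$ such that $J=A\Sigma/\mu$ satisfies (1).*

*Proof.* For $K\succ0$, put $\mathbf K=K\otimes I$ and define
$$\widetilde\Sigma=\mathbf K^{1/2}\Sigma\mathbf K^{-1/2},\qquad H=\min\{I,\ \mu(\widetilde\Sigma\widetilde\Sigma^\top)^{-1/2}\},\qquad A=H\mathbf K^{1/2},$$
where the minimum is taken spectrally. The singular values of $H\widetilde\Sigma$ are those of $\widetilde\Sigma$ clipped at $\mu$. Since $J=\mu^{-1}H\widetilde\Sigma\mathbf K^{1/2}$, both $\|AX\|$ and $\|JX\|$ are at most $|X|_K$.

Some unit eigenvector $f$ of $K$ has $(f^\top v)^2\ge1/d_a$. By (6),
$$(f\otimes I)^\top\widetilde\Sigma(f\otimes I)=(f\otimes I)^\top\Sigma(f\otimes I)\succeq\mu I,$$
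so $\widetilde\Sigma$ has at least $d_x$ singular values of size at least $\mu$. Define $\Phi(K)\succeq0$ by $u^\top\Phi(K)u=\|J(u\otimes I)\|_F^2$. Then
$$\operatorname{tr}\big(K^{-1}\Phi(K)\big)=\mu^{-2}\|H\widetilde\Sigma\|_F^2\ge d_x.\tag{7}$$

For $0<\epsilon<1/d_a$, the continuous map
$$K\mapsto(1-\epsilon d_a)\,\Phi(K)/\operatorname{tr}\Phi(K)+\epsilon I$$
sends the compact convex set $\{K\succeq\epsilon I,\ \operatorname{tr}K=1\}$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(K)=\rho(K-\epsilon I)$ for some $\rho>0$. By (7), $\rho\ge d_x/d_a\ge\beta$. Let $\epsilon\to0$ along a sequence on which the bounded pair $(K,A)$ converges. The required inequalities pass to the limit. □

For $t\ge\tau$, define
$$q_t=|a_t|_K^2,\qquad z_t=\sum_{\tau<s\le t}q_s,\qquad Y_t=\mu^{-1}AM_\tau+\sum_{\tau<s\le t}J(a_s\xi_s^\top).$$
Note that $z_t\le T$. We will show that $z_t$ grows exponentially on $\mathcal E$.

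### Step 2: A small initial value

We claim that on $\mathcal E$, outside an event of probability $1/8$,
$$z_{\tau+d_a}\ge e^{-\kappa^C}.\tag{8}$$
The argument is a quantitative form of Kalman's controllability criterion. Split $\Sigma$ into $d_a\times d_a$ blocks $\Sigma_{ij}$ indexed by pairs of covariates, and let $\mathcal T(F)=\sum_{i,j}\Sigma_{ij}F\Sigma_{ij}^\top$. This map preserves the semidefinite order. It is self-adjoint because $\Sigma_{ij}^\top=\Sigma_{ji}$.

Put $G=M_\tau M_\tau^\top$ and $F_j=\sum_{k<j}\mathcal T^k(G)$. We show by induction that $F_j\succeq\epsilon_0^jP_j$ for a projector $P_j$ of rank $j\le d_a$, where $\epsilon_0=e^{-\kappa^C}$. The case $j=0$ is trivial. Since $F_{j+1}=G+\mathcal T(F_j)\succeq F_j$,
$$F_{j+1}\succeq\tfrac12\epsilon_0^j\big(P_j+G+\mathcal T(P_j)\big).$$
With $Q=I-P_j$, condition (G4) says that $\operatorname{tr}\big(Q(G+\mathcal T(P_j))\big)\ge e^{-\kappa^C}$. Hence some column $w$ of $(G+\mathcal T(P_j))^{1/2}$ has $\|Qw\|^2\ge e^{-\kappa^C}$, while $\|w\|\le e^{\kappa^C}$. The matrix $P_j+ww^\top$ has rank $j+1$, and its nonzero eigenvalues are at least $\|Qw\|^2/(1+\|w\|^2)$. These bounds do not depend on $\epsilon_0$, so the induction closes.

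With $K_k=\mathcal T^k(K)$, we conclude that
$$\sum_{k<d_a}|M_\tau|^2_{K_k}=\operatorname{tr}(KF_{d_a})\ge e^{-\kappa^C}.\tag{9}$$

Now apply (2) conditionally, using in turn the randomness of $b_s$, of $x_{s,2}$, and of the errors in round $s$. Outside an event of probability $1/8$, for all $\tau<s\le\tau+d_a$ and $k\le d_a$,
$$|M_{s-1}b_s|_{K_k}\ge\kappa^{-C}|M_{s-1}|_{K_k},\tag{10}$$
$$|\Sigma(a_sx_{s,2}^\top)|_{K_k}\ge\kappa^{-C}|a_s|_{K_{k+1}},\tag{11}$$
$$|M_s|_{K_k}\ge\kappa^{-C}\max_\ell|\Sigma_s(a_sx_{s,\ell}^\top)|_{K_k}.\tag{12}$$
The identity $\Sigma-\Sigma_s=\sum_{\tau<i\le s}\Sigma_i(\Lambda_i-\Lambda_{i-1})\Sigma_{i-1}$ expresses $\Sigma(a_sx_{s,2}^\top)$ as a linear combination of the matrices $\Sigma_i(a_ix_{i,\ell}^\top)$ with $\tau<i\le s$. On $\mathcal E$ the coefficients are at most $\kappa^C$. Combining this with (4) and (10)–(12) gives
$$|M_{s-1}|_{K_{k+1}}\le e^{\kappa^C}\max_{\tau<i\le s}|M_i|_{K_k}.$$
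Iterating at most $d_a-1$ times and using (9), we find $|M_i|_K\ge e^{-\kappa^C}$ for some $\tau\le i<\tau+d_a$. Then (10) with $k=0$ and (4) give (8).

### Step 3: The martingale stays comparable to its accumulated variance

Fix $\varrho>0$ and $\Gamma\ge1$. We claim that, except with probability $C\Gamma^{-1/4}$,
$$\|Y_t\|\ge\varrho/\Gamma\quad\text{for every }t\text{ with }z_t>\Gamma^2\varrho^2.\tag{13}$$
Let $\nu$ be the first time $t\ge\tau$ at which $\|Y_t\|>\varrho$. After $\nu$, the process $\|Y_t\|^{-1/2}$ is a supermartingale by Lemma 3(b). So $\|Y_t\|$ later falls below $\varrho/\Gamma$ with probability at most $\Gamma^{-1/2}$. It remains to bound the probability that $z_t>\Gamma^2\varrho^2$ for some $t<\nu$.

Condition on $\mathcal F_{s-1}$ and $b_s$, and let $h=Y_s-Y_{s-1}$. This increment is symmetric. Both $\|h\|^2$ and $\|Y_s\|^2$ are Gaussian polynomials of degree at most four, with means at least $q_s$ by (1). By (2), the first round with $q_s>\Gamma\varrho^2$ ends with $\|Y_s\|\le\varrho$ with probability at most $C\Gamma^{-1/4}$.

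For the smaller steps, let $\psi(y)=(3-\|y\|^2/\varrho^2)\mathbf 1\{\|y\|\le\varrho\}$. For $\|y\|\le\varrho$, separating the case in which both points $y\pm h$ lie in the ball gives
$$\tfrac12\big(\psi(y+h)+\psi(y-h)\big)\le\psi(y)\big(1-\tfrac14\min\{1,\|h\|^2/\varrho^2\}\big).$$
By (2), $\|h\|^2\ge cq_s$ with conditional probability at least $1/2$. Hence
$$\psi(Y_t)\exp\Big(c\sum_{\tau<s\le t}\min\{1,q_s/\varrho^2\}\Big),$$
stopped at $\nu$, is a supermartingale. The sum in the exponent therefore exceeds $\Gamma$ before $\nu$ with probability at most $\frac32e^{-c\Gamma}$. If that sum is at most $\Gamma$ and every $q_s\le\Gamma\varrho^2$, then $z_t\le\Gamma^2\varrho^2$. This proves (13).

Apply (13) with $\varrho=2^j/\Gamma$, where $2^j$ ranges over the $\kappa^C$ dyadic scales of $\sqrt{z_t}$ permitted by (8) and $z_t\le T$. The number of scales does not depend on $\Gamma$, so we may take $\Gamma$ to be a large enough power of $\kappa$. Outside a further event of probability $1/8$, (8) then implies
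$$\|Y_t\|\ge\frac{\sqrt{z_t}}{2\Gamma^2}\qquad\text{for }\tau+d_a\le t\le\tau+m.\tag{14}$$

### Step 4: Exponential growth

The normal equations give
$$M_t=M_\tau+\Sigma\sum_{\tau<s\le t}\Big(a_s\xi_s^\top-\sum_\ell(a_s^\top\Delta_tx_{s,\ell})\,a_sx_{s,\ell}^\top\Big).$$
On $\mathcal E$ we have $\Lambda_t-\Lambda_\tau\preceq\eta\Lambda_t$. By (1), Cauchy–Schwarz, (G1) and (G2),
$$\|\mu^{-1}AM_t-Y_t\|\le\sqrt{\kappa^3z_t}\;\|\Delta_t\|_{\Lambda_t-\Lambda_\tau}\le\kappa^C\sqrt{\eta z_t}.$$
No constant so far depends on $\eta$. Choose $C_2$ so that this is at most half of the bound in (14). Then $|M_t|_K\ge\|AM_t\|\ge\kappa^{-C}\sqrt{z_t}/N$. Also $\|M_t\|\le B+\kappa^CN^{-1/2}$ by (G2).

By (2), the event $|M_tb_{t+1}|_K\ge c|M_t|_K$ has conditional probability at least $1/2$. Since $m\ge\kappa^{C_3-1}$, it occurs in at least $m/8$ of the rounds $\tau+d_a\le t<\tau+m$, outside a third event of probability $1/8$. In each such round,
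$$z_{t+1}=z_t+\frac{|M_tb_{t+1}|_K^2}{\|M_tb_{t+1}\|^2}\ge\Big(1+\frac{\kappa^{-C}}{N+B^2N^2}\Big)z_t .$$
With (8) and the assumed lower bound on $m$, this gives $\log z_{\tau+m}\ge\kappa^{C_3-C}-\kappa^C$. For large $C_3$ this contradicts $z_{\tau+m}\le T\le e^\kappa$. ∎

## EC.6. Proof of Lemma 3

The following inequality handles the dependence between $a$ and $\xi$. Let $f_1,f_2,f_3$ be positive semidefinite quadratic forms in a standard Gaussian vector, with $f_2\neq0$ and $\operatorname{tr}f_3\le1$. Then
$$\mathbb E\big[(f_1/f_2)\,e^{f_3/4}\big]\le3\,\mathbb E[f_1/f_2].\tag{15}$$
To prove it, write $1/f_2=\int_0^\infty e^{-uf_2}\,du$. Tilting by $e^{-uf_2}$ gives a centered Gaussian with covariance at most $I$, and whitening it keeps $\operatorname{tr}f_3\le1$. A further tilt by $e^{f_3/4}$ has normalizing constant at most $\sqrt2$ and at most doubles the covariance. It therefore multiplies the integral of $f_1$ by at most $2\sqrt2<3$.

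In both parts we rescale so that $\|y\|=1$.

### Part (a)

For $x\in\mathbb R$ and $w>0$, put $\chi=x^2/w$ and $\omega=\min\{1,kw\}$. We first show that
$$\tfrac12\sum_\pm\big((1\pm x)^2+w\big)^{-k}\le1-\tfrac\omega3+2\omega\big[(1+2\chi)^{3k}-1\big].\tag{16}$$
For $|x'|\le|x|$, Cauchy–Schwarz gives $1\le((1+x')^2+w/2)(1+2\chi)$. Hence
$$(1+x')^2+w\ge\frac{1+w/2}{1+2\chi}.$$
If $kw\ge1$, the left side of (16) is at most $\frac23(1+2\chi)^k$, which suffices. If $kw<1$, the second derivative of $((1+x')^2+w)^{-k}$ in $x'$ is at most $8k^2(1+2\chi)^{k+1}$. The left side is then at most
$$(1+w)^{-k}+4k^2\chi w(1+2\chi)^{k+1}.$$
Now (16) follows from $(1+w)^{-k}\le1-kw/2$ and $2k\chi\le(1+2\chi)^k-1$.

Symmetrize over $\varepsilon\to-\varepsilon$ and condition on $\varepsilon$. The vector $\xi/\|\varepsilon\|$ is standard Gaussian. Let $g$ be its coordinate along $y$, and let $\rho$ be the norm of its projection orthogonal to $y$ and to the rows of $M$. Then $\rho^2\sim\chi^2_n$ with $n\ge d_x-d_a-1$, and $\rho$ is independent of $(a,g)$. With $\alpha=\|\varepsilon\|\,v^\top a$,
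$$\|y\pm(v^\top a)\xi\|^2\ge(1\pm\alpha g)^2+\alpha^2\rho^2 .$$

Apply (16) with $x=\alpha g$ and $w=\alpha^2\rho^2$, so that $\chi=g^2/\rho^2$. The case $\alpha=0$ is trivial. Setting $\omega_0=kn\alpha^2/(1+kn\alpha^2)$, we have
$$\omega_0\min\{1,\rho^2/n\}\le\omega\le2\omega_0(1+\rho^2/n).$$
For $1\le j\le n/4$, the inverse moments of $\chi_n^2$ give $\mathbb E[(1+\rho^2/n)\rho^{-2j}]\le2(2/n)^j$. If $n\ge48k$, a binomial expansion and convexity yield
$$\mathbb E_\rho\,\omega\big[(1+2\chi)^{3k}-1\big]\le4\omega_0\big(e^{12kg^2/n}-1\big)\le\frac{192k}{n}\,\omega_0\,e^{g^2/4}.$$
The weight $\omega_0$ is a ratio of positive semidefinite quadratic forms in $x_1$, so (15) applies with $f_3=g^2$. The expectation is thus at most $1-(c-Ck/n)\,\mathbb E\omega_0$, which is at most $1$ when $\beta$ is large.

### Part (b)

Given the contexts, $h=J(a\xi^\top)$ is centered Gaussian. Put $h_1=\langle y,h\rangle$, and let $p$ and $p_1$ be the conditional means of $\|h\|^2$ and $h_1^2$. We claim that, conditionally,
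$$\mathbb E\|y+h\|^{-1/2}\le1-c\,\frac p{1+p}+C\,\frac{p_1}{1+p}.\tag{17}$$
By (2), $\mathbb E\|y+h\|^{-3/4}\le C(1+p)^{-3/8}$. This proves (17) when $p$ exceeds a universal constant $p_0$.

Let $p\le p_0$. By Hölder's inequality and a sixth-moment bound, the event $|h_1|>1/2$ contributes at most $C\,\mathbb P(|h_1|>1/2)^{1/3}\le Cp_1$. On its complement, symmetry and a Taylor expansion in $h_1$ bound the contribution by
$$\mathbb E\big(1+\|h-h_1y\|^2\big)^{-1/4}+Cp_1 .$$
The first term is at most $1-c(p-p_1)$ by (2). This proves (17).

It remains to average over the contexts. Put $q=|a|_K^2$ and $\omega=L\beta q/(1+L\beta q)$. By (1), $\langle y,JX\rangle=\langle Z,K^{1/2}X\rangle$ for a fixed matrix $Z$ with $\|Z\|_F\le1$. Hence
$$p_1\le q\sum_\ell\|Zx_\ell\|^2,\qquad\mathbb E[p_1\mid x_1]\le Lq\,(1+\|Zx_1\|^2).$$
Given $x_1$, the sum $\sum_{\ell\ge2}\|J(ax_\ell^\top)\|^2\le p$ has mean at least $L\beta q/2$ and variance at most $2q$ times its mean. By Chebyshev's inequality, $p<L\beta q/4$ has conditional probability at most $8/\beta$.

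On that event, $p_1/(1+p)\le p/(1+p)\le\omega$. Off it, $p/(1+p)\ge\omega/4$ and $p_1/(1+p)\le4p_1/(1+L\beta q)$. For $\beta\ge16$ we obtain
$$\mathbb E\Big[\frac p{1+p}\,\Big|\,x_1\Big]\ge\frac\omega8,\qquad\mathbb E\Big[\frac{p_1}{1+p}\,\Big|\,x_1\Big]\le\frac\omega\beta\big(12+4\|Zx_1\|^2\big).$$
By (15), $\mathbb E[\omega\|Zx_1\|^2]\le12\,\mathbb E\omega$. So (17) averages to at most $1-(c-C/\beta)\,\mathbb E\omega$, which is at most $1$ when $\beta$ is large. ∎

## EC.7. Proof of Theorem 2

Let $W_t=\Lambda_t\Theta^*+S_t$ and $\gamma_t=\lambda_0L\sqrt{t+t_{\rm init}}$. The estimate is the unique solution of
$$R_t:=W_t-\Lambda_tM_t\in\gamma_t\,\partial\|M_t\|_{\rm nuc}.\tag{18}$$
In particular, every singular pair of $M_t$ with positive singular value is a singular pair of $R_t$ with singular value $\gamma_t$.

Choose a unit vector $u$ such that $\Theta^{*\top}u\ne0$ and $uu^\top\Theta^*\ne\Theta^*$. Then $\mathbb E\|\Theta^*b_t\|>\mathbb E|u^\top\Theta^*b_t|$. If $M_{t-1}$ has rank one, the action is $\pm u_t$, where $u_t$ is its left singular vector, signed so that $u^\top u_t\ge0$. When $u_t$ is close to $u$, the conditional expected regret in round $t$ is bounded below by a positive constant. It therefore suffices to show that, with positive probability, this holds in every round.

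Reversing the signs of an action and its rewards changes neither the loss nor the law of the errors. When analyzing the estimates we may thus take $a_t=u_t$. Define
$$X_t=\sum_\ell x_{t,\ell}x_{t,\ell}^\top,\qquad\bar u_t=\frac{\sum_{s\le t}u_s}{\|\sum_{s\le t}u_s\|},\qquad Q_t=I-\bar u_t\bar u_t^\top,\qquad e_t=\frac{\Theta^{*\top}\bar u_t}{\|\Theta^{*\top}\bar u_t\|},$$
with $\bar u_0=u$, and
$$E_t=S_t+\Lambda_t(Q_t\Theta^*),\qquad\zeta_t=Q_tE_te_t,\qquad\delta_{t+1}=Q_tu_{t+1}.$$
Let $\theta=1/(2\lambda_0^2L)$ and $\alpha=\min\{\theta/2,1/4\}$, and fix a large $t_0$. In this section constants may depend on the instance but not on $t$ or $t_0$, and $\tilde O(\cdot)$ also hides powers of $\log t$.

### Step 1: Reaching the trap

Consider the following data for the first $t_0$ rounds.

- Choose $S_0$ so that $E_0=\gamma_0ue_0^\top$.
- Set $x_{t,1}=e_0$, and choose the other contexts bounded with $\sum_{t\le t_0}X_t=Lt_0I$. This is done by cycling through scaled vectors of an orthonormal basis containing $e_0$.
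- Set $\varepsilon_{t,1}=\gamma_t-\gamma_{t-1}$, and set the other errors to zero.

By induction, $M_t=uu^\top\Theta^*$ and $R_t=E_t=\gamma_tue_0^\top$ solve (18) for all $t\le t_0$. The solution is continuous in the data. For nearby data, the second singular value of $R_t$ stays below $\gamma_t$, so the estimates still have rank one.

The data have full support. Hence, with positive probability, $S_0$ and all $\xi_t,X_t$ with $t\le t_0$ are $O(1)$, and
$$\max_{t\le t_0}\|u_t-u\|\le t_0^{-2},\quad\Big\|\sum_{t\le t_0}(X_t-LI)\Big\|\le1,\quad\sum_{t\le t_0}\xi_t=O(\sqrt{t_0}),\quad\|\zeta_{t_0}\|\le t_0^{-1}.$$
Condition on any such history. Let $\mathcal H_t$ be the statement that $M_{s-1}$ has rank one and $\|\delta_s\|\le s^{-1/2-\alpha}$ for all $t_0<s\le t$. We prove that $\mathcal H_t$ implies $\mathcal H_{t+1}$ for all $t\ge t_0$, on an event whose probability tends to one as $t_0\to\infty$.

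We use the following consequence of Bernstein's inequality finitely many times. Let $\eta_s$ be i.i.d., centered and sub-exponential, and let $c_s$ be predictable with deterministic bounds $|c_s|\le\bar c_s$. With probability tending to one, for all $t>t_0$,
$$|\eta_t|\le\log^2t,\qquad\Big|\sum_{t_0<s\le t}c_s\eta_s\Big|\le\log^2t\,\Big(\sum_{t_0<s\le t}\bar c_s^2\Big)^{1/2}.\tag{19}$$
In each application, a coefficient is replaced by zero if it exceeds its stated bound.

### Step 2: The design and the score

Assume $\mathcal H_t$. The average direction moves by $O(s^{-3/2-\alpha})$ in round $s>t_0$. Hence, for $s\le t$,
$$\|u_s-\bar u_t\|+\|e_{s-1}-e_t\|=O\big(\max\{s,t_0\}^{-1/2-\alpha}\big).\tag{20}$$
It follows that $\|\sum_{s\le t}u_s\|=t-O(1)$, and for $t>t_0$,
$$Q_t-Q_{t-1}=-(\delta_t\bar u_{t-1}^\top+\bar u_{t-1}\delta_t^\top)/t+O(t^{-5/2}).$$

Let $\eta_s$ be any entry of $\xi_s$ or of $X_s-LI$. Put $\bar\eta_t=t^{-1}\sum_{s<t}\eta_s=\tilde O(t^{-1/2})$ and $Z_t=Q_t\sum_{s\le t}u_s\eta_s$. By (20), $\sum_{s<t}u_s\eta_s=t\bar\eta_t\bar u_{t-1}+\tilde O(t^{1/2-\alpha})$. Therefore
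$$Z_t-Z_{t-1}=\delta_t(\eta_t-\bar\eta_t)+\tilde O(t^{-1-2\alpha}).\tag{21}$$
Summing and using (19) gives $Z_t=\tilde O(1)$. We also have $\sum_{s\le t}Q_tu_s=0$ and $\sum_{s\le t}\|u_s-\bar u_t\|^2=O(1)$. Consequently
$$\mathbf Q_t\Lambda_t=\tilde O(1),\qquad Q_tE_t=\tilde O(1),\qquad E_t=\tilde O(\sqrt t),\qquad(\bar u_t\otimes I)^\top\Lambda_t(\bar u_t\otimes I)\succeq\tfrac t2I.\tag{22}$$

In round $t$, the operator $\mathbf Q_t\Lambda_t\mathbf Q_t$ changes by $\tilde O(t^{-1-2\alpha})$, and $e_t$ changes by $O(t^{-3/2})$. Put $g_s=\xi_s^\top e_{s-1}$ and $\bar g_t=t^{-1}\sum_{s<t}g_s$. Then (20)–(22) give
$$\zeta_t-\zeta_{t-1}=\delta_t(g_t-\bar g_t)+\tilde O(t^{-1-2\alpha}).\tag{23}$$
If the induction ever fails, we freeze $e_s$ from then on. By rotational invariance, the $g_s$ with $s>t_0$ are i.i.d. with mean zero and variance $L$.

### Step 3: The estimate stays at rank one

Let $D=M_t-\bar u_t\bar u_t^\top\Theta^*$. Comparing objective values and using $\|M_t\|_{\rm nuc}\ge\|M_t^\top\bar u_t\|$, we get
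$$\tfrac12\|D\|^2_{\Lambda_t}\le\langle E_t,D\rangle+\gamma_t\|D^\top\bar u_t\|\le\tilde O(\sqrt t)\,\|D^\top\bar u_t\|+\tilde O(1)\,\|D\|_F .$$
We have $\|D\|_F=O(\|D\|_{\Lambda_t})$ because $\Lambda_t\succeq\Lambda_0$. By (22),
$$\sqrt{t/2}\,\|D^\top\bar u_t\|\le\|D\|_{\Lambda_t}+\|Q_tD\|_{\Lambda_t}=\tilde O(1)\,\|D\|_{\Lambda_t}.$$
Hence $D=\tilde O(1)$ and $D^\top\bar u_t=\tilde O(t^{-1/2})$. In particular, $M_t\neq0$.

Since $R_t=E_t-\Lambda_tD$, (22) gives $Q_tR_t=\tilde O(1)$. The second singular value of $R_t$ is therefore below $\gamma_t$, and $M_t$ has rank one. Its right singular vector is $w=e_t+\tilde O(t^{-1/2})$, and (18) gives
$$\delta_{t+1}=Q_tR_tw/\gamma_t=\tilde O(t^{-1/2}).$$
It follows that $Q_tD=Q_tM_t=\tilde O(t^{-1/2})$, and so $Q_tR_t=Q_tE_t+\tilde O(t^{-1/2})$. We conclude that
$$\delta_{t+1}=\zeta_t/\gamma_t+\rho_{t+1},\qquad\rho_{t+1}=\tilde O(1/t),\tag{24}$$
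where $\rho_{t+1}$ is $\mathcal F_t$-measurable.

### Step 4: Scalar multiplicative noise contracts

Put $m_t=(g_t-\bar g_t)/\gamma_{t-1}=\tilde O(t^{-1/2})$. By (23) and (24),
$$\zeta_t=(1+m_t)\zeta_{t-1}+\rho_tg_t+\tilde O(t^{-1-2\alpha}).$$
Let $\Pi_t=\prod_{t_0<s\le t}(1+m_s)$ and $G_t=\sum_{s\le t}g_s$, and let $w_s=\sum_{j>s}(j\gamma_{j-1})^{-1}=O(s^{-1/2})$. Summation by parts gives
$$\sum_{t_0<s\le t}m_s=\sum_{t_0<s\le t}g_s(\gamma_{s-1}^{-1}-w_s)+G_tw_t-G_{t_0}w_{t_0}.$$
The first sum on the right has independent terms of variance $O(1/s)$, so it is $o(\log t)$ by Kolmogorov's strong law. The boundary terms are $o(\log t)$ by the law of the iterated logarithm. Similarly, $\sum_{t_0<s\le t}m_s^2=2\theta\log(t/t_0)+o(\log t)$, and the cubic terms are summable.

These estimates are uniform in $t_0$, as one sees by viewing $(g_s)_{s>t_0}$ as the tail of one fixed i.i.d. sequence. Thus, with probability tending to one,
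$$\big|\log\Pi_t+\theta\log(t/t_0)\big|\le\tfrac\alpha4\log t\qquad\text{for all }t\ge t_0 .$$
Solving the recursion, and using (19) together with $2\alpha\le\min\{\theta,1/2\}$, we find
$$\frac{\zeta_t}{\Pi_t}=\zeta_{t_0}+\sum_{t_0<s\le t}\frac{\rho_sg_s+\tilde O(s^{-1-2\alpha})}{\Pi_{s-1}}=\tilde O\big(t^{-7\alpha/4}\big)\,(t/t_0)^\theta .$$
Hence $\zeta_t=\tilde O(t^{-3\alpha/2})$. By (24), $\|\delta_{t+1}\|\le(t+1)^{-1/2-\alpha}$ once $t_0$ is large, which closes the induction.

With positive probability, therefore, every estimate has rank one and, by (20), every $u_t$ lies within $O(t_0^{-1/2})$ of $u$. The expected regret of each round is then bounded below by a fixed positive constant. ∎
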